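# Modified Newton-type methods for the $P_0$-NCP by using norms that ignore small components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Deng proposed to solve nonlinear complementarity problems with a $P_0$-function by perturbing the diagonal coefficients of the Newton equation and decreasing the Euclidean norm of the residual. Their direction can be an ascent direction. In this paper, we determine the norms for which this approach works. A continuous perturbation that depends only on $x$ and $F(x)$ and gives descent for every $P_0$-function exists if and only if the norm ignores relatively small components. For the maximum norm we obtain a method with one linear system per iteration, all of whose accumulation points are solutions. It converges superlinearly if one of them is semistable. For a Lipschitz Jacobian and bounded data on the level set, it reaches residual $\varepsilon$ within $(C/\varepsilon)^{4n+2}$ iterations. On the same class, damped Newton, Levenberg-Marquardt and gradient methods controlled by the Euclidean norm can need $\varepsilon^{-3^{n-3}}$ iterations to reach residual below $\varepsilon/2$.

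**Keywords:** nonlinear complementarity problem; $P_0$-function; generalized Newton method; global convergence; superlinear convergence; iteration complexity

## 1 Introduction

The nonlinear complementarity problem $\mathrm{NCP}(F)$ asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
In what follows, $n\ge2$ and $F:\mathbb R^n\to\mathbb R^n$ is a continuously differentiable $P_0$-function. Fix $\lambda\in(0,4)$. The function
$$\phi_\lambda(u,v)=\sqrt{(u-v)^2+\lambda uv}-u-v$$
of Kanzow and Kleinmichel [1] is an NCP-function: it vanishes exactly when $u\ge0$, $v\ge0$ and $uv=0$. Thus $\mathrm{NCP}(F)$ is the equation $\Phi_\lambda(x)=0$, where $\Phi_\lambda$ has components $\phi_\lambda(x_i,F_i(x))$. The usual merit function is $\theta_\lambda=\frac12\|\Phi_\lambda\|^2$. All its stationary points are solutions [1, 2].

The Newton matrix of $\Phi_\lambda$ may be singular. For monotone $F$ and $\lambda=2$, Yamashita and Fukushima [3] perturbed its diagonal coefficients so that it becomes nonsingular and still gives a descent direction. Xie and Deng [4] used this perturbation for $P_0$-functions, quoting the descent lemma from [3]. That lemma does not extend: in Section 5 we give a two-dimensional problem on which their line search never terminates. This raises a question. *For which norms of $\Phi_\lambda$ is there a diagonal perturbation that gives descent for all $P_0$-functions?*

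**Definition 1** A norm $N$ on $\mathbb R^n$ *ignores small components* if there is $\eta\in(0,1)$ such that
$$N(y)=N(y-y_ie_i)\quad\text{whenever } |y_i|\le\eta\|y\|_\infty .$$

The maximum norm has this property, and no $\ell_p$-norm with $p<\infty$ has it. We prove that these norms are the exact answer for continuous perturbations depending only on $x$ and $F(x)$ (Theorem 7). The maximum norm then gives a globally convergent method, with a singly exponential iteration bound under Lipschitz and boundedness assumptions (Theorems 8 and 9). A modified version converges superlinearly at semistable solutions (Theorem 13).

The standard safeguards for the Euclidean norm do restore descent, but their worst case is much slower. We give a problem with a unique regular solution, and a starting point, for which they need doubly exponentially many iterations (Theorem 14). The cause is that the sharp quantitative form of the stationary point theorem of [1, 2] has exponent $3^n$ (Theorem 15).

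Several earlier methods are close to ours. The classical analysis of semismooth Newton methods [1, 5] obtains fast convergence when all matrices in the $B$-subdifferential at the solution are nonsingular. Smoothing methods [6, 7] treat $P_0$-problems with one linear system per iteration and a merit function in an extended space. Their fast convergence requires a similar nonsingularity condition, or monotonicity and strict complementarity. Semistability, introduced by Bonnans [8], is weaker than this nonsingularity. Fast convergence under semistability or other error bounds is known with complementarity subproblems [8], active-set identification [9] and linear programming subproblems [10], and for monotone problems [11]. We obtain it under semistability from one square system per iteration, with no switching between methods. For complexity, $P_0$-problems are NP-hard already in the linear case [12], while much better bounds hold for sufficient matrices with moderate handicap [12, 13].

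Our coefficients are a componentwise form of Jacobian smoothing [14]. A line search in the maximum norm is also used in [10]. The slow example combines a curved valley, as in Jarre [15], with a chain of powers of the kind familiar from Łojasiewicz inequalities [16].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $D_p$ for the diagonal matrix with diagonal $p$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 2** A map $F$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. A square matrix is a *$P_0$-matrix* (*$P$-matrix*) if its principal minors are nonnegative (positive).

We use the following standard facts (see [17] for the matrix statements). The Jacobian of a $P_0$-function is a $P_0$-matrix. An affine map with a $P_0$-matrix $M$ is a $P_0$-function, and $M+\delta I$ is a $P$-matrix for $\delta>0$. Schur complements of $P$-matrices are $P$-matrices. Every linear complementarity problem with a $P$-matrix has a unique solution. Finally,
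$$\det(D_p+D_qM)=\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\in S}q_i\prod_{i\notin S}p_i, \tag{1}$$
where the empty minor is $1$. In particular, $D_p+D_qM$ is nonsingular if $M$ is a $P_0$-matrix, $p>0$ and $q\ge0$.

**Lemma 3** *Let $M$ be a $P_0$-matrix, and let $v_i\ne0$ for all $i$ in a nonempty set $J$. Then some $i\in J$ satisfies*
$$\operatorname{sgn}(v_i)(Mv)_i\ge-\|M\|_\infty\max_{l\notin J}|v_l|,$$
*where an empty maximum is zero.*

*Proof* Let $v'$ agree with $v$ on $J$ and vanish elsewhere. Some $i\in J$ has $v_i(Mv')_i\ge0$, and $|(M(v-v'))_i|\le\|M\|_\infty\|v-v'\|_\infty$. □

It is convenient to rescale $\phi_\lambda$. Put $\kappa=(4-\lambda)/2\in(0,2)$ and
$$R(u,v)=\sqrt{(u+v)^2-2\kappa uv},\qquad \psi(u,v)=\frac{u+v-R(u,v)}{\kappa}=-\frac{\phi_\lambda(u,v)}{\kappa}.$$
Away from the origin, let $(a,b)=\nabla\psi$. At the origin, put $a=b=0$.

**Lemma 4** *The function $\psi$ is concave and Lipschitz. For $z=(u,v)\ne0$ the following hold, with constants depending only on $\lambda$.*

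(i) *$0\le a,b\le2/\kappa$, $au+bv=\psi$, and $\psi\le\min\{u,v\}$.*

(ii) *$ab=\lambda\psi^2/(4R^2)$. Hence $\min\{a,b\}\ge c\psi^2/R^2$.*

(iii) *$c|\min\{u,v\}|\le|\psi|\le C|\min\{u,v\}|$.*

(iv) *$|\psi(z+h)-\psi(z)-\nabla\psi(z)^Th|\le C\|h\|^2/R(z)$ for all $h$.*

*Moreover, uniformly for $u$ in a compact subset of $(0,\infty)$, as $v\to0$,*
$$\psi=v+O(v^2),\qquad a=O(v^2),\qquad b=1+O(|v|). \tag{2}$$

*Proof* The function $R$ is an inner-product norm with $R(1,0)=R(0,1)=1$. This gives concavity, Lipschitz continuity and the bounds on $a,b$. Homogeneity gives $au+bv=\psi$. Differentiating $\psi$, and squaring $R=u+v-\kappa\psi$, we find
$$a=\frac{v-\psi}{R},\qquad b=\frac{u-\psi}{R},\qquad (u-\psi)(v-\psi)=\frac\lambda4\psi^2 .$$
This proves (i) and (ii).

If $u+v>0$, then $\psi=2uv/(u+v+R)$, and the denominator is comparable to $\max\{u,v\}$. Otherwise $|\psi|$ and $|\min\{u,v\}|$ are both comparable to $R$. This proves (iii). Part (iv) follows from
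$$0\le R(z+h)-R(z)-\nabla R(z)^Th\le R(h)^2/(2R(z)).$$
Finally, $\psi$ is smooth near $(u,0)$ for $u>0$, where $\psi=0$ and $b=1$. Together with (ii), this gives (2). □

We use the notation
$$\Psi=-\Phi_\lambda/\kappa,\qquad \theta=\tfrac12\|\Psi\|^2=\theta_\lambda/\kappa^2,\qquad r=\|\Psi\|_\infty .$$
The symbols $R_i,a_i,b_i$ denote values at $(x_i,w_i)$, where $w=F(x)$. All these quantities depend only on the pair $(x,w)$. If all $R_i>0$, then $\Psi$ is continuously differentiable near $x$, with Jacobian $H=D_a+D_bF'(x)$. The function $\theta$ is continuously differentiable everywhere, with
$$\nabla\theta=D_a\Psi+F'(x)^TD_b\Psi. \tag{3}$$

## 3 Algorithm and global convergence

We first specify the perturbations under consideration. We allow the right-hand side to be changed as well.

**Definition 5** A *diagonal rule* is a continuous map $(x,w)\mapsto(p,q,h)\in\mathbb R^{3n}$, defined on the pairs with $r>0$. Its direction $d$ at $x$ is given by
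$$(D_p+D_qF'(x))\,d=-h, \tag{4}$$
with $(p,q,h)$ evaluated at $(x,F(x))$. It is a *descent rule* for a norm $N$ if, for every continuously differentiable $P_0$-function and every nonsolution $x$, the matrix in (4) is nonsingular and $(N\circ\Psi)'(x;d)<0$.

We now construct coefficients that perturb only the rows with relatively small residuals. For $\eta\in(0,1)$ and $r>0$, put
$$\mu_i=\max\{0,\eta r-|\Psi_i|\},\qquad S_i=\sqrt{R_i^2+\mu_i^2},$$
$$p_i=\frac1\kappa\Big(1-\frac{x_i+(1-\kappa)w_i}{S_i}\Big),\qquad q_i=\frac1\kappa\Big(1-\frac{w_i+(1-\kappa)x_i}{S_i}\Big). \tag{5}$$
Since $S_i>0$, these coefficients are continuous. With $\tau_i=R_i/S_i$, we have
$$(p_i,q_i)=\tau_i(a_i,b_i)+\frac{1-\tau_i}{\kappa}(1,1),\qquad \frac{\mu_i^2}{2S_i^2}\le1-\tau_i\le\frac{\mu_i^2}{S_i^2}. \tag{6}$$

**Lemma 6** *If $|\Psi_i|\ge\eta r$, then $(p_i,q_i)=(a_i,b_i)$. For all $i$, with $c$ depending only on $\lambda$ and $\eta$,*
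$$\frac{c\,r^2}{R_i^2+r^2}\le p_i,\,q_i\le\frac2\kappa .$$

*Proof* The first assertion and the upper bound follow from (6). If $|\Psi_i|\ge\eta r/2$, then by Lemma 4(ii) both vectors $(a_i,b_i)$ and $(1,1)/\kappa$ in the convex combination (6) satisfy the lower bound. Otherwise $\eta r/2\le\mu_i\le r$, so $1-\tau_i\ge\eta^2r^2/(8(R_i^2+r^2))$. □

**Theorem 7** *A norm $N$ has a descent rule if and only if it ignores small components. In that case, with $\eta$ as in Definition 1, one may take the coefficients (5) and $h=\Psi$, and then*
$$(N\circ\Psi)'(x;d)=-N(\Psi(x)).$$

*Proof* We use the chain rule
$$(N\circ\Psi)'(x;d)=\max_{g\in\partial N(\Psi(x))}g^T\Psi'(x;d).$$

Suppose that $N$ ignores small components. The matrix in (4) is nonsingular by (1) and Lemma 6. Let $g\in\partial N(\Psi)$. If $|\Psi_i|<\eta r$, then $N(\Psi+te_i)$ is constant for small $|t|$, so $g_i=0$. The other rows of (4) are exact Newton equations, so $\Psi_i'(x;d)=-\Psi_i$ for them. Hence $g^T\Psi'(x;d)=-g^T\Psi=-N(\Psi)$.

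Conversely, suppose that $N$ has a descent rule. Fix $i$ and $\bar y\ne0$ with $\bar y_i=0$. We claim that
$$g_i=0\quad\text{for all } g\in\partial N(y) \text{ and all } y \text{ near } \bar y. \tag{7}$$
Since $\partial N(ty)=\partial N(y)$ for $t>0$, we may assume that $\bar y$ is small. By (2), the map $w\mapsto(\psi(1,w_l))_{l=1}^n$ is a diffeomorphism near zero. Let $\bar w$ be the preimage of $\bar y$. At $(\mathbf 1,\bar w)$ we have $\bar w_i=0$ and $(a_i,b_i)=(0,1)$. We test the rule at $x=\mathbf 1$ on the maps $F(x)=w+M(x-\mathbf 1)$, with $w$ near $\bar w$.

First take $M=0$. Nonsingularity forces $p_l\ne0$ for all $l$. At $w=\bar w$ there must be $j\ne i$ with $h_j\ne0$. Otherwise $d$ would be a multiple of $e_i$, so $Hd=D_ad=0$, contrary to descent. By continuity, for all $w$ near $\bar w$,
$$h_j\ne0,\qquad b_ip_i-a_iq_i\ne0 .$$

Next take $M=s\,e_ie_j^T$, which is a $P_0$-matrix for every real $s$. For $l\ne i$, both $d_l=-h_l/p_l$ and $(Hd)_l=a_ld_l$ are independent of $s$. The remaining component is
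$$(Hd)_i=-\frac{a_ih_i}{p_i}-s\,\frac{h_j}{p_j}\cdot\frac{b_ip_i-a_iq_i}{p_i}. \tag{8}$$
For every $g\in\partial N(\Psi)$, the affine function $s\mapsto g^THd$ is negative on all of $\mathbb R$. Its slope is therefore zero, and (7) follows.

The set $\{y:y_i=0,\ \|y\|_\infty=1\}$ is compact. By (7), there is $\eta\in(0,1)$ such that $N(y+te_i)=N(y)$ for all $y$ in this set and all $|t|\le\eta$. Taking the smallest $\eta$ over $i$ and using homogeneity completes the proof. □

**Remark** Changing the NCP-function does not remove the obstruction. No merit function $\sum_l\vartheta(x_l,F_l(x))$, with $\vartheta$ a nonnegative $C^1$ NCP-function, has a descent rule. Indeed, take a nonsolution pair with $(x_i,w_i)=(1,0)$, where $\nabla\vartheta=0$, and freeze the other coordinates. The two tests above give $p_i\vartheta_v-q_i\vartheta_u=0$ near $(1,0)$, with $p_i\ne0$. So $\vartheta$ is constant on solutions of $du/dv=-q_i/p_i$. By Peano's theorem, such solutions join every nearby point to the axis $v=0$. Thus $\vartheta$ vanishes near $(1,0)$, which is impossible.

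From now on we use the maximum norm and $\eta=1/2$.

**Algorithm 1**

- Step 1. Input: fix $\lambda\in(0,4)$, $\rho\in(0,1/2)$, $\beta\in(0,1)$ and $x^0\in\mathbb R^n$. Let $k=0$.
- Step 2. Stopping test: if $r(x^k)=0$, return $x^k$.
- Step 3. Direction: compute $p,q$ from (5) at $(x^k,F(x^k))$, and solve $(D_p+D_qF'(x^k))d^k=-\Psi(x^k)$.
- Step 4. Step size: let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$r(x^k+td^k)\le(1-\rho t)\,r(x^k). \tag{9}$$
- Step 5. New iterate: put $x^{k+1}=x^k+t_kd^k$, increase $k$, and return to Step 2.

The algorithm is well defined by Theorem 7.

**Theorem 8** *If Algorithm 1 does not stop, then all accumulation points of $\{x^k\}$ solve $\mathrm{NCP}(F)$.*

*Proof* Suppose that an accumulation point $x^*$ has $r(x^*)>0$. Then $r(x^k)$ decreases to $r(x^*)$. The direction $d$ is continuous in $x$, hence bounded near $x^*$. For $x$ near $x^*$ there are two kinds of rows.

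- If $|\Psi_i(x)|<r(x)/2$, then $|\Psi_i(x+td)|\le r(x)/2+Ct$.
- If $|\Psi_i(x)|\ge r(x)/2$, then $R_i$ is bounded away from zero and the row is unperturbed. By Lemma 4(iv), $\Psi_i(x+td)=(1-t)\Psi_i(x)+o(t)$, uniformly in $x$.

So (9) holds for all sufficiently small $t$, uniformly near $x^*$. Hence $t_k$ is bounded away from zero along a subsequence, and $r(x^k)\to0$. This is a contradiction. □

**Theorem 9** *Suppose that $F'$ is $L$-Lipschitz in the maximum norm, and that $\|x\|_\infty$, $\|F(x)\|_\infty$ and $\|F'(x)\|_\infty$ are at most $L$ whenever $r(x)\le r(x^0)$. Then, for $0<\varepsilon\le1$, Algorithm 1 reaches $r(x^k)\le\varepsilon$ within $(C/\varepsilon)^{4n+2}$ iterations. The constant $C$ depends only on $\lambda,\rho,\beta,L$.*

*Proof* Fix an iterate $x$. We have $r\le C$, and $p_i\ge cr^2$ by Lemma 6. Let $u_1\ge\dots\ge u_n$ be the numbers $|d_i|$ in decreasing order, and put $u_{n+1}=0$. If $u_j>0$, apply Lemma 3 to $d$ and the indices of its $j$ largest components. The resulting row of (4) gives
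$$cr^2u_j\le\|h\|_\infty+(2L/\kappa)\,u_{j+1}.$$
Since $\|h\|_\infty\le C$, it follows that $1+u_j\le(C/r)^2(1+u_{j+1})$ for all $j$. Therefore $\|d\|_\infty\le K:=(C/r)^{2n}$, where $K\ge1$.

Let $tK\le1$. For the two kinds of rows in the preceding proof we now have, respectively,
$$|\Psi_i(x+td)|\le\frac r2+CtK,\qquad |\Psi_i(x+td)|\le(1-t)r+\frac{Ct^2K^2}{r}.$$
So (9) holds for all $t\le cr^2/K^2$. With $\nu=4n+2$, this gives $t_k\ge(r(x^k)/C)^\nu$. As long as the residual is positive,
$$r(x^{k+1})^{-\nu}\ge(1+\rho t_k)\,r(x^k)^{-\nu}\ge r(x^k)^{-\nu}+\rho C^{-\nu}.$$
Thus $r(x^k)>\varepsilon$ implies $k\le\rho^{-1}(C/\varepsilon)^\nu$. Enlarging $C$ finishes the proof. □

## 4 Modified algorithm and fast convergence

Near a degenerate solution, the perturbation (5) need not tend to zero. We will see that this keeps the matrix uniformly nonsingular under a weak assumption. To retain the accuracy of the Newton step, we perturb the right-hand side $\Psi=D_ax+D_bF(x)$ in the same way as the matrix.

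**Algorithm 2** Follow Algorithm 1, with Step 3 replaced by the following.

- Step 3′. Direction: compute $p,q$ from (5) at $(x^k,F(x^k))$, and solve
$$(D_p+D_qF'(x^k))\,d^k=-(D_px^k+D_qF(x^k)).$$

**Theorem 10** *Algorithm 2 is well defined, and Theorems 8 and 9 hold for it.*

*Proof* The sufficiency part of Theorem 7 and the proofs of Theorems 8 and 9 use three properties of $h$. It is continuous, it is bounded in terms of $\|x\|_\infty$ and $\|F(x)\|_\infty$, and $h_i=\Psi_i$ whenever $|\Psi_i|\ge r/2$. The new right-hand side has these properties by Lemmas 4(i) and 6. □

We call a solution $x^*$ *semistable* if
$$\|x-x^*\|\le C\,\|\min\{x,F(x)\}\|\quad\text{for all } x \text{ near } x^*. \tag{10}$$
This is the error-bound form of the notion in [8]. By Lemma 4(iii), it implies that $r(x)$ and $\|x-x^*\|$ are comparable near $x^*$. Put
$$I_+=\{i:x_i^*>0\},\qquad I_0=\{i:x_i^*=F_i(x^*)=0\},\qquad I_-=\{i:F_i(x^*)>0\}.$$
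The next proof adapts the classical argument that a $P_0$-problem is solvable when its homogeneous problem has only the zero solution (see [17, 18]).

**Lemma 11** *If $x^*$ is semistable, then $\det F'(x^*)_{SS}>0$ for some $S$ with $I_+\subseteq S\subseteq I_+\cup I_0$.*

*Proof* For $\delta\ge0$, let $M_\delta=F'(x^*)+\delta I$. Define $f_\delta(v)$ to have components $(M_\delta v)_i$ on $I_+$, $\min\{v_i,(M_\delta v)_i\}$ on $I_0$, and $v_i$ on $I_-$. Putting $x=x^*+tv$ in (10) and letting $t\downarrow0$ gives $\|v\|\le C\|f_0(v)\|$.

Fix $y\in\mathbb R^n$. For $\delta>0$, the equation $f_\delta(v)=y$ has a solution $v^\delta$. Indeed, eliminating $v_{I_-}$ and $v_{I_+}$ leaves a linear complementarity problem in $v_{I_0}-y_{I_0}$ whose matrix is a Schur complement of a $P$-matrix. Since
$$\|v^\delta\|\le C\|f_0(v^\delta)\|\le C(\|y\|+\delta\|v^\delta\|),$$
these solutions stay bounded as $\delta\downarrow0$. Any limit solves $f_0(v)=y$, so $f_0$ is onto.

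At every point, $f_0$ agrees with one of finitely many linear maps. Their determinants are the minors $\det F'(x^*)_{SS}$ with $I_+\subseteq S\subseteq I_+\cup I_0$. Finitely many proper subspaces cannot cover $\mathbb R^n$. So one of these minors is nonzero, hence positive. □

**Lemma 12** *Let $x^*$ be semistable, and let $d$ be the direction of Algorithm 2 at $x\ne x^*$. As $x\to x^*$,*
$$\|x+d-x^*\|=o(\|x-x^*\|).$$
*If $F'$ is Lipschitz near $x^*$, the right-hand side can be replaced by $O(\|x-x^*\|^2)$.*

*Proof* For $i\in I_0$ we have $R_i\le C\|x-x^*\|\le Cr$. Lemma 6 then gives $p_i,q_i\ge c$. For $i\in I_+$, the number $R_i$ is bounded away from zero and $b_i\to1$. Lemma 4(ii) and (6) give $p_i=O(r^2)$ and $q_i\to1$. Symmetrically, $q_i=O(r^2)$ and $p_i\to1$ for $i\in I_-$.

Let $G=D_p+D_qF'(x)$. All terms in the expansion (1) of $\det G$ are nonnegative, and the term supplied by Lemma 11 is bounded away from zero. Since $G$ is bounded, so is $G^{-1}$. Now
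$$G(x+d-x^*)=-D_px^*-D_qF(x^*)+D_q\big[F(x^*)-F(x)-F'(x)(x^*-x)\big].$$
The first two terms are $O(r^2)=O(\|x-x^*\|^2)$. The last is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ in the Lipschitz case. □

**Theorem 13** *Suppose that an infinite sequence generated by Algorithm 2 has a semistable accumulation point $x^*$. Then $t_k=1$ for all large $k$, and the whole sequence converges to $x^*$ Q-superlinearly. The convergence is Q-quadratic if $F'$ is Lipschitz near $x^*$.*

*Proof* By Lemma 12 and (10), $r(x+d)=o(r(x))$ as $x\to x^*$. Hence in a small ball around $x^*$, the unit step satisfies (9) and at least halves the distance to $x^*$. The sequence enters this ball and stays there. The rates follow from Lemma 12. □

## 5 Results for test problems

We analyze three problems. The first concerns the algorithms of [4], the second the assumption of Theorem 13, and the third the cost of keeping the Euclidean norm.

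**Problem 1** Let $n=2$ and
$$F(x)=M(x-\mathbf 1)-0.1\cdot\mathbf 1,\qquad M=\begin{pmatrix}\delta&-1\\0&\delta\end{pmatrix}.$$
Take $\lambda=2$ and the parameters of [4, Section 5], namely the threshold $0.05$ and $\sigma(t)=0.1\min\{1,t\}$. At $x=\mathbf 1$, both rows have the same values $\psi<0$, $0<a<0.005$ and $b>1$. Both algorithms of [4] solve
$$(pI+bM)d=-\Psi,\qquad p=a+\sigma(\theta)/b .$$
Here $\theta=\psi^2=2.02\,ab$, so $p=1.202\,a$. For $\delta=0$, direct calculation gives
$$\nabla\theta^Td=\psi^2\Big[-2+\frac{p-a}{p}\Big(2+\frac bp\Big)\Big]>0,$$
because $(p-a)/p>1/6$ and $b/p>160$. This inequality persists for small $\delta>0$, when $M$ is a $P$-matrix.

Concavity gives $\Psi(x+td)\le\Psi(x)+tHd$. Since $\Psi(x)<0$,
$$\theta(x+td)-\theta(x)\ge\Psi(x)^T\big(\Psi(x+td)-\Psi(x)\big)\ge t\,\nabla\theta(x)^Td\qquad(t>0).$$
So every step size is rejected. Thus [4, Lemma 8] fails, although the problem has a unique solution. The results of [3] for monotone problems are not affected.

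**Problem 2** Let $n=3$ and $F(x)=(x_1+x_2+x_3)\mathbf 1$. The only solution is $x^*=0$, and (10) holds by homogeneity. At every point $t(1,1,-2)^T$ with $t>0$, the Jacobian of $\Phi_\lambda$ has two equal rows. Hence the $B$-subdifferential at $x^*$ contains a singular matrix. So Theorem 13 covers solutions that the nonsingularity assumption of [1, 5] excludes.

**Problem 3** Let $n\ge3$, $m=n-1$, $0<\varepsilon\le1$ and $g(t)=\max\{0,t-3\}^2$. Define
$$F_1=\varepsilon+g(x_1),\qquad F_i=2-x_{i-1}+g(x_i)\quad(2\le i\le m),\qquad F_n=x_n-x_m^2-1 .$$
This is a $P_0$-function, as one sees from the first index at which two points differ. Its only solution is $x^*=(0,\dots,0,1)^T$. This solution is strictly complementary, and $\Psi'(x^*)=I$. The Jacobian $F'$ is $2$-Lipschitz in the maximum norm.

If $\|\min\{x,F(x)\}\|_\infty\le1$, induction gives $-1\le x_i\le6$ for $i\le m$, and $-1\le x_n\le38$. So the assumptions of Theorem 9 hold with $L=38$ whenever $r(x^0)$ is below a constant depending only on $\lambda$.

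**Theorem 14** *For every $\lambda\in(0,4)$ there is $\varepsilon_0>0$ such that, for all $n\ge3$ and $0<\varepsilon\le\varepsilon_0$, Problem 3 has a starting point $x^0$ with $\|\Psi(x^0)\|\le\varepsilon$ and the following property. Suppose that $x^{k+1}=x^k+s^k$, that $\theta(x^k)\le\theta(x^0)$ for all $k$, and that each step satisfies at least one of these conditions:*

(a) *$\|\Psi(x^k)+H_ks^k\|\le\|\Psi(x^0)\|$ for some generalized Jacobian $H_k$ of $\Psi$ at $x^k$;*

(b) *$\theta(x^k+s^k/2)\le\theta(x^0)$;*

(c) *$\|s^k\|\le4\|\nabla\theta(x^k)\|$.*

*Then*
$$r(x^k)\ge\varepsilon/2\quad\text{and}\quad\|x^k-x^*\|_\infty\ge1\qquad\text{for all } k\le\varepsilon^{-3^{n-3}} .$$

Condition (a) covers damped Newton, inexact Newton, Levenberg-Marquardt and Gauss-Newton trust-region steps. Condition (b) covers every step whose segment stays in the initial level set, however its direction is found. Condition (c) covers the steps $-t\nabla\theta_\lambda$ with $0\le t\le1$. In particular, the theorem applies to the methods of [1, 5] with fixed $\lambda$.

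*Proof* All constants depend only on $\lambda$, and $\varepsilon_0$ is decreased as needed. Since $\psi(u,\cdot)$ is nondecreasing, (2) shows that
$$1\le u\le3,\quad|\psi(u,v)|\le\varepsilon\quad\Longrightarrow\quad|v|\le2\varepsilon. \tag{11}$$

*The starting point.* Put $\xi=x_m$, $y_0=\varepsilon$, and $y_i=2-x_i$ for $1\le i<m$. Write $y=(y_1,\dots,y_{m-1})$. For $\|y\|_\infty\le3\varepsilon$ and $\xi\in[1,3]$, we have $\theta=W(y,\xi)+\frac12\Psi_n^2$, where
$$W(y,\xi)=\frac12\sum_{i=1}^{m-1}\psi(2-y_i,y_{i-1})^2+\frac12\psi(\xi,y_{m-1})^2 .$$
At each of these arguments, the Hessian of $\psi^2/2$ is $\operatorname{diag}(0,1)+O(\varepsilon)$. So $\nabla_y^2W$ is tridiagonal and differs from $I$ by $O(\varepsilon)$ in each entry. Hence
$$\tfrac12I\preceq\nabla^2_yW\preceq2I. \tag{12}$$

Let $y(\xi)$ minimize $W(\cdot,\xi)$ on this box, with minimum $V(\xi)$. Since $V(\xi)\le W(0,\xi)\le\varepsilon^2/2$, the minimizer is interior by (11). Stationarity gives
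$$b_{i+1}\Psi_{i+1}=a_i\Psi_i\qquad(1\le i<m).$$
Here $R_i=2+O(\varepsilon)$, so Lemma 4(ii) and (2) give $a_i\le(\frac14+O(\varepsilon))y_{i-1}^2$. Therefore $|y_i(\xi)|\le|y_{i-1}(\xi)|^3$, and
$$|y_{m-1}(\xi)|^3\le\omega:=\varepsilon^{3^m}.$$
On the whole box,
$$|\partial_\xi W|=|a_m\Psi_m|\le C|y_{m-1}|^3. \tag{13}$$
Hence, for all $\xi\in[1,3]$,
$$V(2)\le W(y(\xi),2)\le V(\xi)+C\omega. \tag{14}$$
Define $x^0$ by $\xi=2$, $y=y(2)$ and $x_n=5$. Then $\theta(x^0)=V(2)\le\varepsilon^2/2$.

*The valley.* Let
$$\mathcal L=\{x:\theta(x)\le\theta(x^0)\},\qquad \mathcal V=\{x\in\mathcal L:1\le x_m\le3\}.$$
Since $F_n(x)<x_n$, Lemma 4(iii) gives $|F_n|\le C|\Psi_n|$ everywhere. In particular, $|F_n|\le C\varepsilon$ on $\mathcal L$.

Let $x\in\mathcal V$. Applying (11) successively to rows $m,m-1,\dots,2$ gives $\|y\|_\infty\le2\varepsilon$. By (12) and (14),
$$V(\xi)+\tfrac14\|y-y(\xi)\|^2+\tfrac12\Psi_n^2\le\theta(x)\le\theta(x^0)\le V(\xi)+C\omega .$$
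Using (12) and (13) to bound the gradient, we obtain on $\mathcal V$
$$\theta(x^0)-\theta(x)\le C\omega,\qquad |F_n(x)|\le C\sqrt\omega,\qquad\|\nabla\theta(x)\|\le C\sqrt\omega. \tag{15}$$
All coordinates of $x$ lie in $[1,11]$. Thus $\Psi$ is continuously differentiable near $x$, and (2) gives $a_n\le C\omega$ and $b_n\ge1/2$.

*The length of a step.* Put $\zeta=(n\omega)^{1/4}$. For small $\varepsilon_0$ we have $\sqrt\omega\le\zeta\le\varepsilon$ for all $n\ge3$. Consider a step $s$ from a point $x\in\mathcal L$ with $|x_m-2|\le1/2$. We claim that
$$s_m^2\le C\zeta. \tag{16}$$
In case (c) this follows from (15).

In case (a), we have $\|s\|\le C\sqrt n$ because $\mathcal L\subseteq[-1,38]^n$. Expanding the square in (a) and using (15) gives
$$\tfrac12\|Hs\|^2\le\theta(x^0)-\theta(x)-\nabla\theta(x)^Ts\le C\zeta^2 .$$
Since $(Hs)_n=a_ns_n+b_n\nabla F_n(x)^Ts$, it follows that $|\nabla F_n(x)^Ts|\le C\zeta$. Thus
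$$s_m^2=F_n(x)+\nabla F_n(x)^Ts-F_n(x+s)\le C\zeta+|F_n(x+s)|.$$
In case (b) we use instead
$$s_m^2=4F_n(x+s/2)-2F_n(x)-2F_n(x+s).$$
In either case, the points on the right lie in $\mathcal L$. So $s_m^2\le C\varepsilon\le1/4$, and these points lie in $\mathcal V$. Applying (15) to them proves (16).

*Conclusion.* Put $\gamma=\varepsilon^{3^{n-3}}$, so that $\omega=\gamma^9$. By (16),
$$|s_m|\le C(n\gamma)^{1/8}\gamma\le\gamma/2$$
for small $\varepsilon_0$, uniformly in $n\ge3$. By induction, $|x_m^k-2|\le1/2$ for all $k\le1/\gamma$. These iterates lie in $\mathcal V$, so $x_1^k\ge1$ and $\Psi_1(x^k)\ge\varepsilon/2$. □

From the same starting point, Algorithms 1 and 2 reach $r\le\varepsilon/4$ within $(C/\varepsilon)^{4n+2}$ iterations. For fixed $\varepsilon=\varepsilon_0$, this upper bound is singly exponential in $n$, while the lower bound of Theorem 14 is doubly exponential. The last theorem shows that the base $3$ is exact.

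**Theorem 15** *Let $F$ be a continuously differentiable $P_0$-function. If $\|x\|_\infty$, $\|F(x)\|_\infty$ and $\|F'(x)^T\|_\infty$ are at most $L$, then*
$$\|\nabla\theta(x)\|_\infty\ge(r(x)/C)^{3^n},$$
*where $C$ depends only on $\lambda$ and $L$. For $n\ge2$ and $L\ge3$, the exponent cannot be decreased, even if $C$ may depend on $n$.*

*Proof* Let $u_1\ge\dots\ge u_n$ be the numbers $|\Psi_i|$ in decreasing order. Put $u_{n+1}=0$ and $\Gamma=\|\nabla\theta(x)\|_\infty$. If $u_j>0$, apply Lemma 3 to $F'(x)^T$, the vector $D_b\Psi$, and the indices of the $j$ largest $|\Psi_i|$. By (3) and Lemma 4(ii), one of these indices satisfies
$$\Gamma\ge a_i|\Psi_i|-Cu_{j+1}\ge cu_j^3-Cu_{j+1}.$$
Choose $C\ge1$, depending only on $\lambda$ and $L$, so large that $\Gamma\le C$ and
$$(u_j/C)^3\le\max\{\Gamma/C,\ u_{j+1}/C\}\qquad(1\le j\le n).$$
Backward induction gives $(u_1/C)^{3^n}\le\Gamma/C\le\Gamma$.

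For sharpness, delete the last variable and equation from Problem 3. This leaves a problem of arbitrary dimension $m\ge2$ with $\theta=W$ near the point $(y(2),2)$. There the data are bounded by $3$ and $r\ge\varepsilon/2$. By (13), $\|\nabla\theta\|\le C\varepsilon^{3^m}$. Now let $\varepsilon\to0$. □

Consequently, for fixed $n$ and bounded data, any method that decreases $\theta$ by at least $c\|\nabla\theta\|^2$ in each iteration reaches $r\le\varepsilon$ within $O(\varepsilon^{-2\cdot3^n})$ iterations. Steepest descent with the Armijo rule does so under a Lipschitz Jacobian and a bounded level set. So the exponent in Theorem 14 is optimal up to a constant factor.

## 6 Concluding remarks

We have shown that the approach of [4] works for $P_0$-functions once the norm in the line search is changed and the rows with large residuals are left unperturbed. For continuous rules depending only on $x$ and $F(x)$, the admissible norms are exactly those that ignore small components. The maximum norm also gives a method with a singly exponential iteration bound under the assumptions of Theorem 9, and with fast convergence at semistable solutions.

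These results have limits. The bound of Theorem 9 is of the same type as that of a grid search, and its role is the comparison with Theorem 14. That theorem uses a specially chosen starting point and does not cover methods that leave the initial Euclidean level set. Our iterates are guaranteed to be bounded only when the level set of $r$ is bounded, and we have not tested the algorithms numerically. It remains open whether a diagonal rule can give fast convergence at nonisolated solutions of $P_0$-problems with a bounded solution set.
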